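# STABILITY AND INSTABILITY OF THE HOMOTOPY TYPE AT INFINITY OF LOWER SEMICONTINUOUS FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider homotopies of functions which are continuous for uniform convergence on bounded sets, have bounded critical points and critical values, and satisfy a Palais-Smale type condition for each parameter separately. We ask what they preserve besides global minima. For smooth functions on $\mathbb R^n$, $n\ge2$, there are exactly three homotopy classes: bounded below, bounded above, and neither. For lower semicontinuous functions on a complete metric space, with the weak slope taken on the epigraph, the homotopy type at infinity of each member is a retract of that of the nearby members. It is constant if, in addition, the slopes are bounded away from zero, uniformly in the parameter, on one thin shell around the critical points.

**Key words:** *weak slope, critical groups at infinity, Palais-Smale condition, homotopical stability*

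**Mathematics Subject Classification:** *58E05, 49J52, 49K40*

## 1 Introduction

Ioffe and Schwartzman [11] proved that a global minimum of a continuous function on a connected complete metric space persists along suitable homotopies with bounded critical sets. Corvellec and Motreanu [7] took up the problem for lower semicontinuous functions. Their hypotheses tie the members $f_\lambda$ of the homotopy together very loosely. Continuity in $\lambda$ is asked of the values only, and a Palais-Smale type condition is imposed on each $f_\lambda$ separately, with constants that may degenerate as $\lambda$ varies. We ask what else is preserved by homotopies of this kind.

The natural candidates are the critical groups at infinity of Bartsch and Li [2], since the group of degree zero detects boundedness from below. The invariance theorems that we know in higher degrees require more. Those of [14] and [1, Theorem 4.4] use estimates of derivatives that are uniform in $\lambda$ on unbounded sets. The closest result, due to Kryszewski and Szulkin [12, 13], needs the Palais-Smale condition only for each $\lambda$, together with a bound on the critical points. It concerns smooth functions whose *gradients* depend continuously on $\lambda$, uniformly on bounded sets. In metric spaces, Corvellec [4], following [6], treats families that are continuous in the uniform topology. His theorem is about an isolated critical point, under a Palais-Smale condition which is uniform in $\lambda$ on a neighborhood of that point.

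We assume that the values depend continuously on $\lambda$, uniformly on bounded sets, that the critical points and values are bounded, and that each $f_\lambda$ satisfies a Palais-Smale type condition for the weak slope. The answer then has two sides. For smooth functions on $\mathbb R^n$, $n\geq2$, boundedness from below and boundedness from above are the *only* invariants. On the other hand, for lower semicontinuous functions on any complete metric space, the homotopy type at infinity can only jump to a retract in a limit. It cannot jump at all if the slopes have a common positive lower bound on a single shell around the critical points, however thin. No uniformity of the slopes is needed on either side of the shell.

The weak slope is essential here. In Remark 4.4 we give a counterexample to [7, Theorem 4.1], which is stated in terms of the strong slope.

Section 2 defines the homotopy type at infinity. Section 3 contains a quantitative comparison theorem, from which the stability results follow in Section 4. The classification on $\mathbb R^n$ is in Section 5.

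## 2 The Weak Slope and the Homotopy Type at Infinity

Let $(X,d)$ be a complete metric space. We write $B_\rho(C)$ and $\bar B_\rho(C)$ for the sets where $d(\cdot,C)<\rho$ and $d(\cdot,C)\le\rho$, and $[f\le c]$ for a sublevel set. Homology is singular, with integer coefficients. Maps and homotopies between pointed spaces preserve the base point $*$. A pointed space $P$ is a *homotopy retract* of $P'$ if the identity of $P$ factors through $P'$ up to homotopy.

Let $\varphi$ be a continuous real function on a metric space $Y$. Its *weak slope* $|d\varphi|(y)$, introduced in [9], is the supremum of the $\sigma\geq0$ for which there are $\delta>0$ and a continuous $\mathcal H:B_\delta(y)\times[0,\delta]\to Y$ with $d(\mathcal H(w,t),w)\le t$ and $\varphi(\mathcal H(w,t))\le\varphi(w)-\sigma t$.

Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Its epigraph $E_f$ is complete for the metric $d(x,y)+|\mu-\xi|$. We call $\mathcal G(x,\mu):=\mu$ the *height*, denote by $\mathcal G_f$ its restriction to $E_f$, and set $E_f^c:=[\mathcal G_f\le c]$. We have $|d\mathcal G_f|\le1$. For $S\subset X$ and $I\subset\mathbb R$, let

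$$s_f(S,I):=\inf\{|d\mathcal G_f|(z):\ z\in E_f\cap(S\times I)\},$$

with the value $1$ if the set is empty. If $f$ is real-valued and continuous, then

$$|d\mathcal G_f|(x,f(x))=\frac{|df|(x)}{1+|df|(x)},\qquad |d\mathcal G_f|(x,\mu)=1\quad\text{for }\mu>f(x),\tag{2.1}$$

where the quotient is $1$ if $|df|(x)=+\infty$. For lower semicontinuous $f$, the first formula defines $|df|$ on the domain of $f$; see [3] and [7, Section 3]. A point $x$ is *critical* if $|df|(x)=0$. For a $C^1$ function on a Banach space, $|df|=\|f'\|$.

Let $C\subset X$ be nonempty and bounded, and let $m>0$. We say that $f$ is *$(C,m)$-admissible* if, for every compact interval $I$,

$$s_f(X\setminus C,I)>0,\qquad\text{and}\qquad s_f(X,I)>0\ \text{ whenever } I\cap[-m,m]=\emptyset .$$

This property is kept when $C$ or $m$ is enlarged.

Suppose that $f$ is continuous and satisfies the *Palais-Smale condition*: every sequence along which $f$ is bounded and $|df|\to0$ has a convergent subsequence. By (2.1) and the lower semicontinuity of the weak slope, $f$ is then $(C,m)$-admissible whenever $C$ is a bounded open set containing the critical points and $[-m,m]$ contains the critical values. The same holds for a lower semicontinuous $f$ such that $|d\mathcal G_f|$ is bounded away from zero strictly above the graph. An example is the sum of a locally Lipschitz function and a proper, convex, lower semicontinuous function on a Banach space [7, Section 3].

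A *descent* of $f$ is a jointly continuous family $(\eta_t)_{t\in[0,1]}$ of maps $E_f\to E_f$ with $\eta_0=\mathrm{id}$ and $\mathcal G\circ\eta_t\le\mathcal G$. Compositions and iterates of descents, taken for each $t$, are descents. Our tool is [5, Theorem (2.11)], which we state for $\mathcal G_f$ with the time rescaled.

**Theorem 2.1.** *Let $A\subset E_f$ be closed, let $h,\sigma>0$, and assume that $|d\mathcal G_f|(z)>\sigma$ for every $z\in E_f$ with $d(z,A)\le h$. Then $f$ has a descent $\eta$ such that $d(\eta_tz,z)\le h$ for all $z$ and $t$, and*

$$\mathcal G(\eta_1z)\le\mathcal G(z)-\sigma h\qquad\text{for every }z\in A .$$

For $a\le b$, consider the pointed space

$$Q_f(a,b):=E_f^b/E_f^a ,$$

where a disjoint base point is added if $E_f^a=\emptyset$. The class of $z$ is denoted by $[z]$. A map or homotopy on $Q_f(a,b)$ amounts to a map or homotopy on $E^b_f$ which sends $E^a_f$ to the base point.

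**Lemma 2.2.** *Let $a\le a'\le b'$ and $a\le b\le b'$. Assume that $s_f(X,J)>0$ for a neighborhood $J$ of $[a,a']\cup[b,b']$. Then $f$ has a descent $\rho$ with*

$$\rho_1(E_f^{a'})\subset E_f^a,\qquad\rho_1(E_f^{b'})\subset E_f^b .$$

*The natural map $Q_f(a,b)\to Q_f(a',b')$ is a homotopy equivalence, with inverse induced by $\rho_1$.*

*Proof.* Apply Theorem 2.1, with $h$ small, to the set of points with height in $[a,a']\cup[b,b']$. A sufficiently high iterate $\rho$ of the resulting descent gives the two inclusions. Each $\rho_t$ preserves every $E^c_f$, so $(\rho_t)$ induces homotopies between the two composite maps and the identities. $\square$

**Proposition 2.3.** *Let $f$ be $(C,m)$-admissible, and let $a<-m$ and $b>m$.*

(a) *The homotopy type of $Q_f(a,b)$ does not depend on $a$ and $b$.*

(b) *We have $\tilde H_q(Q_f(a,b))\cong H_q([f\le b],[f\le a])$. If $f$ is real-valued and continuous, this group is isomorphic to $H_q(X,[f\le a])$.*

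(c) *If $f$ is bounded below, then $f\ge-m$.*

*Proof.* Assertion (a) follows from Lemma 2.2, by moving one level at a time.

For (b), fix $a'\in\,]a,-m[$. By Lemma 2.2, the inclusion $E^a_f\subset E_f^{a'}$ is a homotopy equivalence and $E_f^{a'}/E_f^a$ is contractible. As $E_f^a$ is closed and lies in the interior of $E_f^{a'}$, excision gives

$$H_q(E_f^b,E_f^a)\cong H_q(E_f^b,E_f^{a'})\cong H_q(Q_f(a,b),E_f^{a'}/E_f^a)\cong\tilde H_q(Q_f(a,b)).$$

Each projection $E_f^c\to[f\le c]$ is a homotopy equivalence, with inverse $x\mapsto(x,c)$, so the first assertion follows from the five lemma. The inclusions $[f\le b]\subset[f\le b']$, $b'>b$, are homotopy equivalences as well. The second assertion follows, because a continuous $f$ is bounded on compact sets.

If $f$ is bounded below and $a'<-m$, Lemma 2.2 maps $E_f^{a'}$ into an empty set. This proves (c). $\square$

We call the homotopy type in (a) the *homotopy type at infinity* of $f$, and denote it by $h_\infty(f)$. Its reduced homology groups are denoted by $C_q(f,\infty)$. By (b), they extend the critical groups at infinity of [2].

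## 3 A Comparison Theorem

In this section we fix a nonempty set $C\subset X$, real numbers $a<b$, and $\delta>0$. We set

$$I:=[a-\delta,b+\delta],\qquad J:=[a-\delta,a+\delta]\cup[b-\delta,b+\delta],\qquad b':=b+\delta/2,\qquad h:=\delta/8 .$$

For $z=(x,\mu)$ we write $|z|:=d(x,C)$. The functions $f,g:X\to\mathbb R\cup\{+\infty\}$ are lower semicontinuous.

**Lemma 3.1.** *Assume that $s_f(X\setminus C,I)>\sigma>0$, and set*

$$L:=\delta+\frac{b-a+\delta}{\sigma}.\tag{3.1}$$

*Then $f$ has a descent $\phi$ such that $d(\phi_tz,z)\le L$ for all $z$ and $t$, and such that, for $z\in E_f^{b'}$,*

$$\mathcal G(\phi_1z)>a\quad\Longrightarrow\quad|z|<L\ \text{ and }\ |\phi_1z|<L .\tag{3.2}$$

*Proof.* Apply Theorem 2.1 to $A:=\{z\in E_f:\ |z|\ge2h,\ a\le\mathcal G(z)\le b'\}$, obtaining a descent $\eta$. Let $N$ be the least integer with $N\sigma h\ge b'-a$, so that $(N+2)h<L$. Let $\phi_t$ be the $N$-th iterate of $\eta_t$; it moves points by at most $Nh$.

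Let $z\in E_f^{b'}$ with $\mathcal G(\phi_1z)>a$. The points $z_i:=\eta_1^iz$, $0\le i<N$, have heights in $]a,b']$, and by the choice of $N$ they cannot all lie in $A$. Hence $|z_i|<2h$ for some $i$, and (3.2) follows. $\square$

The next lemma gives no bound on the displacement, since the slope of $g$ may be very small off the shell. It records the height that is lost in crossing the shell.

**Lemma 3.2.** *Assume that $s_g(X\setminus C,I)>0$ and $s_g(B_\delta(C)\setminus C,I)>\tau>0$. Then $g$ has a descent $\psi$ such that, for $z\in E_g^{b'}$,*

$$\mathcal G(\psi_1z)>a\ \text{ and }\ |\psi_1z|\ge\delta\quad\Longrightarrow\quad\mathcal G(\psi_1z)\le\mathcal G(z)-\tau h .\tag{3.3}$$

*Proof.* Let $0<\kappa<s_g(X\setminus C,I)$. Among the points of $E_g$ with height in $[a,b']$, let $A'$ consist of those with $3h\le|z|\le5h$, and $A''$ of those with $|z|\ge2h$. Theorem 2.1 gives descents $\eta'$ and $\eta''$ which move points by at most $h$. At time $1$ they lower the height by at least $\tau h$ on $A'$ and $\kappa h$ on $A''$, respectively. Choose an integer $M$ with $M\kappa h\ge b'-a$, and set $\psi_t:=(\eta''_t\circ\eta'_t)^M$.

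Let $z$ satisfy the premise of (3.3), and let $z_i:=(\eta''_1\circ\eta'_1)^iz$. For $i<M$, the points $z_i$ and $\eta_1'z_i$ have heights in $]a,b']$. By the choice of $M$, one of the points $\eta'_1z_i$ is not in $A''$, and then $|z_i|<3h$.

Let $k\le M$ be the last index with $|z_k|\le5h$. Since $|z_M|\ge8h$, we have $k<M$, and $|z_k|\ge|z_{k+1}|-2h>3h$. Thus $z_k\in A'$, and the next step lowers the height by at least $\tau h$. $\square$

For $B\subset X$, let $\|f-g\|_B$ be the least $\varepsilon\in[0,+\infty]$ such that $f\le g+\varepsilon$ and $g\le f+\varepsilon$ on $B$.

**Theorem 3.3.** *Assume that $s_f(X,J)>0$, $s_g(X,J)>0$, and $s_f(X\setminus C,I)>\sigma>0$. Let $L$ be given by* (3.1)*, and assume that*

$$\varepsilon:=\|f-g\|_{\bar B_{4L}(C)}\le\delta/8 .$$

(a) *The space $Q_f(a,b)$ is a homotopy retract of $Q_g(a,b)$.*

(b) *If moreover $s_g(X\setminus C,I)>0$ and*

$$16\,\varepsilon<\delta\,s_g(B_\delta(C)\setminus C,I),\tag{3.4}$$

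*then $Q_f(a,b)$ and $Q_g(a,b)$ are homotopy equivalent.*

*Proof.* For $0\le i\le4$, set $Q_f^i:=Q_f(a+i\varepsilon,b+i\varepsilon)$, and define $Q^i_g$ likewise. Note that $b+4\varepsilon\le b'$. We denote by $j$ any of the natural maps $Q_f^i\to Q_f^k$ and $Q_g^i\to Q_g^k$, $i\le k$. They are homotopy equivalences by Lemma 2.2.

Let $T_t(x,\mu):=(x,\mu+t\varepsilon)$ and $T:=T_1$. On $\{|z|\le4L\}$, the map $T$ sends $E_f$ into $E_g$, and $E_g$ into $E_f$. Let $\phi$ be given by Lemma 3.1.

*Step 1: proof of* (a). For $0\le i\le3$, define $\alpha:Q_f^i\to Q_g^{i+1}$ and $\beta:Q_g^i\to Q_f^{i+1}$ by

$$\alpha[z]:=\begin{cases}[T\phi_1z]&\text{if }|z|\le L\\ *&\text{if }|z|\ge L\end{cases},\qquad\beta[z]:=\begin{cases}[\phi_1Tz]&\text{if }|z|\le L\\ *&\text{if }|z|\ge L\end{cases}.$$

By (3.2) the formulas agree where $|z|=L$. They raise heights by at most $\varepsilon$, so $\alpha$ and $\beta$ are well defined and continuous.

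For $i\le2$ and $[z]\in Q_f^i$, we have

$$\beta\alpha[z]=[\phi_1T_2\phi_1z].$$

Indeed, if $\mathcal G(\phi_1z)>a$ this follows from (3.2) and the definitions, and otherwise both sides equal $*$. The homotopy $[z]\mapsto[\phi_tT_{2t}\phi_tz]$ now shows that

$$\beta\circ\alpha\simeq j:\ Q_f^i\to Q_f^{i+2}\qquad(0\le i\le2).\tag{3.5}$$

This proves (a). From now on we assume the hypotheses of (b).

*Step 2: splitting $j$ into a near part and a far part.* Let $\chi:[0,+\infty[\,\to[0,1]$ be continuous, equal to $1$ on $[0,2L]$ and to $0$ on $[3L,+\infty[$. Define $\gamma_t:E_g\to E_g$ by

$$\gamma_tz:=\begin{cases}T\phi_{t\chi(|z|)}Tz&\text{if }|z|\le3L\\ T_2z&\text{if }|z|\ge3L\end{cases}.$$

Then $\mathcal G(\gamma_tz)\le\mathcal G(z)+2\varepsilon$ and $|\gamma_tz|\ge|z|-L$. For $i\in\{0,2\}$ we obtain maps $\gamma_t:Q_g^i\to Q_g^{i+2}$, with $\gamma_1\simeq\gamma_0=T_2\simeq j$.

By (3.2), $\gamma_1[z]=*$ whenever $L\le|z|\le2L$. We may therefore define continuous maps $p,e:Q_g^i\to Q_g^{i+2}$ by

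$$p[z]:=\begin{cases}\gamma_1[z]&\text{if }|z|\le L\\ *&\text{if }|z|\ge L\end{cases},\qquad e[z]:=\begin{cases}*&\text{if }|z|\le L\\ \gamma_1[z]&\text{if }|z|\ge L\end{cases}.$$

Consider on $Q_g^0$ the homotopy equal to $[T\phi_t\phi_1Tz]$ for $|z|\le L$, and to $*$ for $|z|\ge L$. It is well defined by (3.2), and it starts at $p$. Distinguishing the cases $\mathcal G(\phi_1Tz)>a$ and $\mathcal G(\phi_1Tz)\le a$, as in Step 1, we see that it ends at $\alpha\circ\beta$. Thus

$$p\simeq\alpha\circ\beta:\ Q_g^0\to Q_g^2 .\tag{3.6}$$

If $e[z]\ne*$, then $|z|>2L$, so that $|\gamma_1z|\ge L$. Consequently, as maps $Q_g^0\to Q_g^4$,

$$e\circ e=\gamma_1\circ e,\qquad e\circ j=j\circ e,\tag{3.7}$$

the second identity being immediate from the definition.

*Step 3: the far part is null-homotopic.* Let $r:Q_g^2\to Q_g^0$ be the homotopy inverse of $j$ given by Lemma 2.2. It is induced by a map $\rho_1$ which does not raise heights. Set $u:=r\circ e:Q_g^0\to Q_g^0$. By (3.7),

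$$j\circ e\circ u=e\circ j\circ r\circ e\simeq e\circ e=\gamma_1\circ e\simeq j\circ e .$$

Since $j$ is a homotopy equivalence, $e\circ u\simeq e$. Hence $e\simeq e\circ u^n$ on $Q_g^0$ for every $n$.

By (3.4), we can choose $\tau$ with $2\varepsilon<\tau h$ and $\tau<s_g(B_\delta(C)\setminus C,I)$. Let $\psi$ be given by Lemma 3.2, and set $v:=u\circ\psi_1$, so that $v\simeq u$. If $v[z]\neq*$, then $\mathcal G(\psi_1z)>a$ and $|\psi_1z|>2L>\delta$. In that case $v[z]=[\rho_1\gamma_1\psi_1z]$, and (3.3) gives

$$\mathcal G(\rho_1\gamma_1\psi_1z)\le\mathcal G(z)-(\tau h-2\varepsilon).$$

Therefore $v^n$ is constant as soon as $n(\tau h-2\varepsilon)>b-a$. It follows that $e:Q_g^0\to Q_g^2$ is null-homotopic. By the second identity in (3.7), so is $e:Q_g^2\to Q_g^4$.

*Step 4: conclusion.* As maps $Q_g^0\to Q_g^4$, we have

$$j\circ e\simeq\gamma_1\circ e=e\circ e\simeq * .$$

Both homotopies can be taken of the form $H_t\circ e$, with $H_t:Q_g^2\to Q_g^4$. They are then constantly equal to $*$ on $\{|z|\le L\}$.

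We use their concatenation on $\{|z|\ge L\}$, and the constant homotopy $j\circ p$ on $\{|z|\le L\}$. The two agree where $|z|=L$, and together they give $j\circ\gamma_1\simeq j\circ p$. With (3.6), we obtain

$$\alpha\circ\beta\simeq p\simeq\gamma_1\simeq j:\ Q_g^0\to Q_g^2 .$$

So $\alpha:Q_f^1\to Q_g^2$ has a right homotopy inverse. By (3.5) with $i=1$ it also has a left one, and hence it is a homotopy equivalence. $\square$

**Remark 3.4.** Lemma 3.1 is a metric counterpart of the construction of bounded admissible pairs in [12, 13]. Assertion (a) is close in spirit to the persistence of essential values under uniformly small perturbations, due to Degiovanni and Lancelotti [8]. The additional difficulty in (b) is that the descents of $f$ and $g$ are unrelated, so that a pair adapted to one need not be adapted to the other. Steps 2 to 4 take the place of a common pair.

## 4 Stability of the Homotopy Type at Infinity

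We call a family $(f_\lambda)_{\lambda\in[0,1]}$ of lower semicontinuous functions $X\to\mathbb R\cup\{+\infty\}$ an *admissible homotopy* if it has the following properties:

(a.1) For every $\lambda_0$ and every bounded $B\subset X$, we have $\|f_\lambda-f_{\lambda_0}\|_B\to0$ as $\lambda\to\lambda_0$;

(a.2) There are $C$ and $m$ such that every $f_\lambda$ is $(C,m)$-admissible.

Property (a.1) forces the $f_\lambda$ to have a common domain. In (a.2), the lower bounds on the slopes may depend on $\lambda$ in any way. We also consider the following *shell condition*:

(a.3) For every $\lambda_0$ there are a bounded set $D\supset C$, a number $\delta>0$, and $m'>m$ such that, for every bounded $B\subset X$,

$$\|f_\lambda-f_{\lambda_0}\|_B=o\Big(s_{f_\lambda}\big(B_\delta(D)\setminus D,[-m',m']\big)\Big)\qquad\text{as }\lambda\to\lambda_0 .$$

In view of (a.1), this holds whenever the slope on the right stays bounded away from zero near $\lambda_0$. The following is our main stability result.

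**Theorem 4.1.** *Let $(f_\lambda)_{\lambda\in[0,1]}$ be an admissible homotopy on a complete metric space.*

(a) *For every $\lambda_0$, and all $\lambda$ close enough to $\lambda_0$, $h_\infty(f_{\lambda_0})$ is a homotopy retract of $h_\infty(f_\lambda)$. In particular, each $C_q(f_{\lambda_0},\infty)$ is isomorphic to a direct summand of $C_q(f_\lambda,\infty)$.*

(b) *If* (a.3) *holds, then $h_\infty(f_\lambda)$ does not depend on $\lambda$.*

*Proof.* Fix $\lambda_0$. For (a), set $D:=C$ and $\delta:=1$. For (b), take $D$, $\delta$ and $m'$ from (a.3), and decrease $\delta$ so that $m+3\delta\le m'$; this preserves (a.3).

Let $b:=m+2\delta$ and $a:=-b$. The set $J$ of Section 3 then consists of two compact intervals disjoint from $[-m,m]$, and $I=[-m-3\delta,m+3\delta]$. By (a.2),

$$s_{f_\lambda}(X,J)>0\quad\text{and}\quad s_{f_\lambda}(X\setminus D,I)>0\qquad\text{for every }\lambda .$$

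We apply Theorem 3.3 to $f:=f_{\lambda_0}$ and $g:=f_\lambda$, with $D$ in place of $C$. The number $L$ does not depend on $\lambda$. Hence (a.1) gives $\varepsilon\le\delta/8$ for $\lambda$ near $\lambda_0$, which proves (a).

Under (a.3), inequality (3.4) also holds for $\lambda$ near $\lambda_0$. Thus $h_\infty(f_\lambda)$ is locally constant, and (b) follows. $\square$

We state separately the continuation principle obtained for continuous functions.

**Corollary 4.2.** *Let $f_\lambda:X\to\mathbb R$, $\lambda\in[0,1]$, be continuous functions satisfying* (a.1)*, each of which satisfies the Palais-Smale condition. Assume that all their critical points lie in a ball $B_R(x_0)$, that their critical values form a bounded set, and that for some $\delta>0$*

$$\inf\{|df_\lambda|(x):\ \lambda\in[0,1],\ R\le d(x,x_0)\le R+\delta\}>0 .$$

*Then $h_\infty(f_0)=h_\infty(f_1)$. If this is not the homotopy type of a point, then $f_1$ has a critical point.*

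*Proof.* By (2.1), properties (a.2) and (a.3) hold with $C=D=B_R(x_0)$. If $f_1$ has no critical point, then $s_{f_1}(X,I)>0$ for every compact interval $I$. Lemma 2.2 then gives $Q_{f_1}(a,b)\simeq Q_{f_1}(b,b)=\{*\}$. $\square$

In degree zero the shell condition can be omitted. The next statement is essentially the stability theorem of Ioffe and Schwartzman [11]; we include it for use in Section 5.

**Corollary 4.3.** *Let $X$ be arcwise connected, and let $(f_\lambda)$ be an admissible homotopy of real-valued continuous functions. If one $f_\lambda$ is bounded below, then all of them are.*

*Proof.* Let $\Lambda$ be the set of $\lambda$ for which $f_\lambda$ is bounded below. By Proposition 2.3,

$$\Lambda=\{\lambda:\ f_\lambda\ge-m\}=\{\lambda:\ C_0(f_\lambda,\infty)\ne0\}.$$

The first description shows that $\Lambda$ is closed. The second, with Theorem 4.1 (a), shows that it is open. $\square$

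**Remark 4.4.** (a) Let $(f_\lambda)$ be an admissible homotopy of $C^1$ functions on a Banach space, with $f'_\lambda$ continuous in $\lambda$, uniformly on bounded sets. Then (a.3) is automatic. Indeed, for $\lambda$ near $\lambda_0$, a point of $B_1(C)\setminus C$ where $|f_\lambda|\le m+1$ satisfies $|f_{\lambda_0}|\le m+2$. So $\|f'_{\lambda_0}\|$, and hence $\|f'_\lambda\|$, is bounded away from zero at such points. This is the type of homotopy treated by Kryszewski and Szulkin [12, 13], for locally Lipschitz gradients in a Hilbert space setting.

(b) Corollary 4.3 fails if the weak slope is replaced by the strong slope

$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{d(x,y)} .$$

On $X:=\mathbb R$, let

$$f_0(x):=|x|,\qquad f_\lambda(x):=\min\{|x|,\ \lambda^{-1}-|x|\}\quad\text{for }\lambda>0 .$$

Then (a.1) holds, $f_\lambda(0)=0$, and $|\nabla f_\lambda|(x)=1$ for all $x\ne0$ and all $\lambda$. Yet $f_0$ is the only member which is bounded below.

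This family satisfies all the hypotheses of [7, Theorem 4.1], with $C_\lambda:=\{0\}$, so that theorem is not correct as stated. In the openness part of its proof, the index beyond which the required inequality holds depends on the point $x$. The weak slope of $f_\lambda$ vanishes at $\pm1/(2\lambda)$, so the example violates (a.2), and it does not satisfy the hypotheses of [7, Theorem 4.3].

## 5 The Three Homotopy Classes on $\mathbb R^n$

Let $\mathcal P$ be the set of $C^\infty$ functions on $\mathbb R^n$ which satisfy the Palais-Smale condition and have a bounded critical set. We write $f\sim g$ if $f$ and $g$ are joined by a family $(f_\lambda)_{\lambda\in[0,1]}$ in $\mathcal P$ such that $(\lambda,x)\mapsto f_\lambda(x)$ is continuous and the union of the critical sets is bounded. Both $(f_\lambda)$ and $(-f_\lambda)$ are then admissible homotopies. We abbreviate $B_r:=B_r(0)$.

**Lemma 5.1.** *Let $n\ge2$, and let $f\in\mathcal P$ be bounded neither below nor above, with critical set $K$. Then there is an orientation preserving diffeomorphism $\Psi$ of $\mathbb R^n$ onto an open subset of $\mathbb R^n$ such that*

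$$K\subset\Psi(B_1)\qquad\text{and}\qquad\sup_{x\in\mathbb R^n}|f(\Psi(x))-x_1|<+\infty .$$

*Proof.* Let $m>0$ bound $|f|$ on $K$. Take a segment from a point where $f<-m-1$ to a point where $f>m+1$. By Sard's theorem, there is $c\in\,]m,m+1[$ such that $\pm c$ are regular values of $f$ along the segment. Let $x^+$ be the first point of the segment where $f=c$, and $x^-$ the last point before $x^+$ where $f=-c$. Then $|f|<c$ strictly between them, and $\langle\nabla f(x^\pm),w\rangle>0$, where $w:=x^+-x^-$.

By a partition of unity, there is a smooth vector field $V$ on $\mathbb R^n\setminus K$ with $\langle\nabla f,V\rangle=1$, which is parallel to $w$ near $x^\pm$ and equals $\nabla f/\|\nabla f\|^2$ outside small balls around these points. By the Palais-Smale condition, $V$ is bounded on $\{c\le|f|\le c'\}$ for every $c'$. So the forward orbit of $x^+$ and the backward orbit of $x^-$ exist for all times.

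Together with $[x^-,x^+]$, these orbits form a smooth, injective, regular curve $\Gamma:\mathbb R\to\mathbb R^n$. We parametrize it so that $f(\Gamma(s))=s$ for $|s|\ge c$. In particular, $\Gamma$ is a proper embedding.

The normal bundle of $\Gamma$ is trivial. The tubular neighborhood theorem therefore gives an open embedding $\Theta:\mathbb R\times\mathbb R^{n-1}\to\mathbb R^n$ with $\Theta(s,0)=\Gamma(s)$. Replacing $y$ by $\kappa(s)y/\sqrt{1+\|y\|^2}$, for a sufficiently small smooth function $\kappa>0$, we may assume that

$$|f(\Theta(s,y))-f(\Gamma(s))|\le1\qquad\text{for all }(s,y).$$

Then $f\circ\Theta-x_1$ is bounded. As $n\ge2$, we can make $\Theta$ orientation preserving by a reflection in $y$.

Finally, by expanding radially a small ball contained in $\Theta(B_1)$, we find a compactly supported diffeomorphism $S$ of $\mathbb R^n$ with $K\subset S(\Theta(B_1))$. Since $f\circ S-f$ is bounded, $\Psi:=S\circ\Theta$ has the required properties. $\square$

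**Theorem 5.2.** *Let $n\ge2$. The relation $\sim$ has exactly three classes in $\mathcal P$: the functions bounded below, the functions bounded above, and all the others. They are represented by $\|x\|^2$, $-\|x\|^2$, and $x_1$.*

*Proof.* By Corollary 4.3, applied to $(f_\lambda)$ and $(-f_\lambda)$, both kinds of boundedness are invariants. A function of $\mathcal P$ which is bounded below is coercive [7, Lemma 2.4], so the three sets are disjoint. It remains to join each $f\in\mathcal P$ to the stated representative. Let $K$ be the critical set of $f$.

*Suppose that $f$ is bounded below.* By coercivity, we can choose inductively strictly increasing sequences $0<r_k\to+\infty$ and $c_k\to+\infty$, $k\geq1$, with

$$\max_{\|x\|\le r_k}f<c_k<\min_{\|x\|\ge r_{k+1}}f .$$

Let $H$ be an increasing diffeomorphism of $\mathbb R$ with $H(c_k)=k^2$. Let $\varrho$ be an increasing diffeomorphism of $[0,+\infty[$, equal to the identity near $0$, with $\varrho(k)=r_k$. For $t\in[0,1]$, consider the diffeomorphisms

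$$H_t:=(1-t)\,\mathrm{id}+tH,\qquad\Phi_t(x):=\big((1-t)\|x\|+t\varrho(\|x\|)\big)\frac{x}{\|x\|},\quad\Phi_t(0):=0 .$$

The functions $H_t\circ f\circ\Phi_t$ are coercive, hence satisfy the Palais-Smale condition. Their critical sets $\Phi_t^{-1}(K)$ are uniformly bounded. Thus $f\sim F:=H\circ f\circ\Phi_1$.

If $2\le k\le\|x\|\le k+1$, then $c_{k-1}<f(\Phi_1(x))<c_{k+1}$, so that $(k-1)^2<F(x)<(k+1)^2$. Therefore, for some constant $M$,

$$\big|F(x)-\|x\|^2\big|\le M+4\|x\|\qquad\text{for every }x .$$

The functions $\lambda^2F(x/\lambda)$, $0<\lambda\le1$, belong to $\mathcal P$ and have uniformly bounded critical sets. They tend to $\|x\|^2$ locally uniformly as $\lambda\to0$. Hence $f\sim\|x\|^2$.

*Suppose that $f$ is bounded above.* Then we apply the previous case to $-f$.

*Suppose that $f$ is bounded on neither side.* Let $\Psi$ be given by Lemma 5.1, and set $M:=\sup|f\circ\Psi-x_1|$. By the disc theorem [10, Chapter 8, Theorem 3.1], every orientation preserving embedding $\bar B_1\to\mathbb R^n$ is the restriction of the end of a compactly supported isotopy of $\mathbb R^n$ starting at the identity. Let $(\Psi_t)_{t\in[0,1]}$ be such an isotopy, with $\Psi_1=\Psi$ on $\bar B_1$. The family $(f\circ\Psi_t)$ shows that $f\sim f\circ\Psi_1$.

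We extend the isotopy to $t\ge1$. Let $\zeta$ be a smooth function equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty[$. Let $(R_t)_{t\ge1}$ be the flow of the time-dependent field $\zeta(\|x\|/t)\,x/t$, with $R_1=\mathrm{id}$. Then $R_t(x)=tx$ for $\|x\|\le1$, and $R_t(x)=x$ for $\|x\|\ge2t$. Hence $\Psi\circ R_t\circ\Psi^{-1}$ extends by the identity to a compactly supported diffeomorphism $\tilde R_t$ of $\mathbb R^n$. Set

$$\Psi_t:=\tilde R_t\circ\Psi_1\circ R_t^{-1}\qquad(t\ge1).$$

These are compactly supported diffeomorphisms, depending continuously on $t$, and $\Psi_t=\Psi$ on $\bar B_t$. In particular, $\Psi_t^{-1}(K)\subset B_1$.

For $0<\lambda\le1$, define

$$f_\lambda(x):=\lambda\,f\big(\Psi_{1/\lambda^2}(x/\lambda)\big).$$

Outside a compact set, $f_\lambda$ coincides with $\lambda f(x/\lambda)$, so it satisfies the Palais-Smale condition. Its critical points lie in $B_\lambda$, and

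$$|f_\lambda(x)-x_1|\le M\lambda\qquad\text{for }\|x\|\le1/\lambda .$$

Setting $f_0(x):=x_1$, we conclude that $f\sim f\circ\Psi_1=f_1\sim x_1$. $\square$

**Remark 5.3.** (a) All nondegenerate indefinite quadratic forms on $\mathbb R^n$ lie in the class of $x_1$. Without the shell condition, then, an admissible homotopy need not preserve the Morse index, the degree of the gradient on large balls, or the existence of a critical point.

(b) Theorem 4.1 (b) becomes false if $o$ is replaced by $O$ in (a.3). On $\mathbb R^2$, let

$$f_0(x,y):=x,\qquad f_\lambda(x,y):=\frac{x\,(x^2-\lambda^2y^2)}{x^2+\lambda^2y^2+\lambda^4}\quad\text{for }0<\lambda\le1 .$$

With $s:=(\lambda^2y^2+\lambda^4)^{1/2}$, we have

$$|f_\lambda-f_0|\le\frac{2|x|s^2}{x^2+s^2}\le s\le\lambda(|y|+1).$$

Moreover, $f_\lambda(x,y)=\lambda^2f_1(x/\lambda^2,y/\lambda)$, and in polar coordinates

$$f_1=\frac{r^3}{1+r^2}\cos\theta\cos2\theta .$$

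The zeros of the angular factor are simple. So the origin is the only critical point of $f_1$, and $\|\nabla f_1\|\ge c>0$ for $r\ge1$. It follows that $\|\nabla f_\lambda\|\ge c\lambda$ outside the unit disc.

Thus $(f_\lambda)$ is an admissible homotopy. It satisfies (a.3) at every $\lambda_0>0$, and it satisfies (a.3) with $O$ in place of $o$ at $\lambda_0=0$. For $\lambda>0$ and $a<0$, the set $[f_\lambda\le a]$ has three path components, so that $C_1(f_\lambda,\infty)\cong\mathbb Z^2$, whereas $C_1(f_0,\infty)=0$.

## References

[1] P. Amster, P. Benevieri and J. Haddad, A global bifurcation theorem for critical values of $C^1$ maps in Banach spaces, arXiv:1708.01340.

[2] T. Bartsch and S. Li, Critical point theory for asymptotically quadratic functionals and applications to problems with resonance, *Nonlinear Anal.* 28 (1997) 419–441.

[3] I. Campa and M. Degiovanni, Subdifferential calculus and nonsmooth critical point theory, *SIAM J. Optim.* 10 (2000) 1020–1048.

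[4] J.-N. Corvellec, On the homotopical stability of isolated critical points of continuous functions, *J. Convex Anal.* 27 (2020) 277–284.

[5] J.-N. Corvellec, M. Degiovanni and M. Marzocchi, Deformation properties for continuous functionals and critical point theory, *Topol. Methods Nonlinear Anal.* 1 (1993) 151–171.

[6] J.-N. Corvellec and A. Hantoute, Homotopical stability of isolated critical points of continuous functionals, *Set-Valued Anal.* 10 (2002) 143–164.

[7] J.-N. Corvellec and V.V. Motreanu, Stability of global minimum points of lower semicontinuous functions, *Pacific J. Optim.* 5 (2009) 75–86.

[8] M. Degiovanni and S. Lancelotti, Perturbations of critical values in nonsmooth critical point theory, *Serdica Math. J.* 22 (1996) 427–450.

[9] M. Degiovanni and M. Marzocchi, A critical point theory for nonsmooth functionals, *Ann. Mat. Pura Appl.* 167 (1994) 73–100.

[10] M.W. Hirsch, *Differential Topology*, Graduate Texts in Mathematics, Vol. 33, Springer, New York, 1976.

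[11] A. Ioffe and E. Schwartzman, Metric critical point theory. I. Morse regularity and homotopic stability of a minimum, *J. Math. Pures Appl.* 75 (1996) 125–153.

[12] W. Kryszewski and A. Szulkin, An infinite dimensional Morse theory with applications, *Trans. Amer. Math. Soc.* 349 (1997) 3181–3234.

[13] W. Kryszewski and A. Szulkin, Bifurcation from infinity for an asymptotically linear Schrödinger equation, arXiv:1412.1310.

[14] K. Perera and M. Schechter, Solution of nonlinear equations having asymptotic limits at zero and infinity, *Calc. Var. Partial Differential Equations* 12 (2001) 359–369.
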